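\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Vector Consensus over Strongly Connected Matrix-Weighted Networks Survives All Bounded Delays Exactly When the Weights Commute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time consensus of state vectors when edge weights are definite matrices and messages are delayed. With positive scalar weights, a strongly connected network reaches consensus under arbitrary bounded delays. We prove that a strongly connected network with positive definite weights has this property if and only if its weights commute. This holds for every step-size that keeps the self-weights positive definite. It holds both when all agents update together and, almost surely and with delays counted in rounds, when one random agent updates at a time. If any two weights fail to commute, then some bounded delays that never reorder messages make the states grow exponentially, even on undirected networks. The same condition decides bipartite and zero consensus in cooperative-competitive networks. For synchronous updates with a fixed graph and step-size, we also find how much delay is tolerated near commuting positive definite weights. If $\gamma$ is the largest norm of a commutator of two weights, the delay margin lies between constant multiples of $\log(1/\gamma)$ and $\log^2(1/\gamma)$, and both orders occur. In particular, perturbing scalar weights by $\epsilon$ in a fixed noncommuting direction leaves a margin of exact order $\log^2(1/\epsilon)$.
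\end{abstract}

\section{Introduction}
\label{sec:intro}
In a multi-agent system, agents reach a common decision by repeatedly averaging the values that they receive from their neighbors. These values are usually out of date on arrival, and their age changes from one message to the next. A main reason for the wide use of averaging is that this does not affect convergence. By the agreement theorem of Tsitsiklis, Bertsekas and Athans \cite{TBA,BT}, a strongly connected network with positive scalar weights reaches consensus under any bounded delays, and the agents need not know the bound.

When the state is a vector of interdependent quantities, such as estimates of position and velocity, it is natural to weight each link by a positive definite matrix. Rao and Vyavahare \cite{RV} study such networks when one randomly chosen agent updates at a time. They seek to carry the stochastic matrix theory of scalar consensus over to matrix weights, and they leave communication delays as an open direction.

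We determine which strongly connected networks inherit the agreement theorem. They are those that split, in a common orthonormal basis, into independent scalar networks. Every other network can be driven to infinity by the timing of its messages alone. The delay needed for this is only polylogarithmic in the size of the commutators.

\subsection{Related Work}
Scalar consensus with time-varying delays is well understood \cite{BT,CMA,PC}. It belongs to the theory of asynchronous linear iterations. There, Chazan and Miranker \cite{CM} gave the exact convergence condition for nonsingular problems with scalar components, and its necessity part was strengthened in \cite{SBKK}. Nonnegative matrices with unit spectral radius are treated in \cite{LM}. For vector components the standard sufficient condition is contraction in a block maximum norm \cite{ElT}. It does not apply to consensus, which has a subspace of fixed points.

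Matrix-weighted consensus without delays is studied on undirected graphs in \cite{Trinh,Tran}, with random pairwise updates in \cite{LePhan}, and with signed weights in \cite{Pan}, which extends the scalar theory of \cite{Altafini}. Sufficient stability conditions for directed signed networks are given in \cite{Niu}. Constant delays, for weights that repeat one interaction pattern, are analyzed in \cite{Repeated}. Closest to our setting is \cite{RV}, whose update rule is the delay-free case of ours. We know of no earlier necessary and sufficient condition on matrix weights for consensus under all bounded delays, and of no estimate of the delay margin in terms of commutators. A related rigidity is known for parabolic systems, where the maximum modulus principle forces a scalar principal part \cite{KM}.

Several ideas in our proofs come from elsewhere. Choosing stale values to force growth goes back to \cite{CM}. Sharpening a threshold by series and parallel composition is due to Moore and Shannon \cite{MS}; see also \cite{Valiant}. Our potential function for martingales was inspired by Chazelle's bound on the $s$-energy \cite{Chazelle}. Its analysis uses the uncrossing argument for Monge costs \cite{AST}, dyadic stopping as in \cite{BG}, and an inequality of Ricard and Xu \cite{RX}.

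\subsection{Main contributions}
All results concern strongly connected networks and step-sizes that keep the self-weights positive definite.
\begin{enumerate}
\item With positive definite weights, global consensus holds under all bounded delays if and only if the weights commute (Theorem~\ref{th:main}). This covers the synchronous and the random asynchronous update model. In the noncommuting case we construct delays that cause exponential growth. They preserve the order of messages and never delay an agent's own state. They depend on which agents have updated so far, but not on the states.
\item With positive and negative definite weights, commutativity is again the exact condition. Structural balance then decides between bipartite and zero consensus (Theorem~\ref{th:signed}).
\item In the synchronous model, near fixed commuting positive definite weights, the delay margin is between orders $\log(1/\gamma)$ and $\log^2(1/\gamma)$, and both are attained (Theorem~\ref{th:margin}). The sharp lower bound rests on an estimate for the total variation of martingales (Lemma~\ref{lm:mart}), which may be useful elsewhere.
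\end{enumerate}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:matrix} collects results on matrix products. Global consensus is treated in Section~\ref{sec:global}, and bipartite and zero consensus in Section~\ref{sec:signed}. Section~\ref{sec:margin} estimates the delay margin and Section~\ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.

\subsection{Notations}
Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its operator norm. The spectral radius is $\rho(\cdot)$, and $e_k$ is the $k$-th unit vector. For a definite symmetric matrix $W$, $\sgn(W)=\pm1$ is its sign and $|W|=\sgn(W)W$. For a block matrix $H$ indexed by agents, $H_U$ is its principal submatrix on the agents in $U$. The oscillation $\osc$ of a real function on an interval is its supremum minus its infimum. Positive constants $c,C$ may change from line to line.

\section{System Model}
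\label{sec:model}
Let $G=(V,E,\mathcal W)$ be a strongly connected directed graph on $n\ge2$ agents, without self-loops. An edge $(i,j)\in E$ means that $i$ receives from $j$. Its weight $W_{ij}\in\R^{d\times d}$ is symmetric and either positive or negative definite. Off $E$ we set $W_{ij}=0$. Put $D_i=\sum_j|W_{ij}|$ and fix a step-size
\begin{equation}\label{eq:step}
0<\tau<1/\max_i\|D_i\|.
\end{equation}
The self-weight $\Gamma_i=I-\tau D_i$ then has its eigenvalues in $(0,1)$, and so does every $\tau|W_{ij}|$ with $(i,j)\in E$. Let $H$ be the block matrix with blocks $H_{ij}=D_i^{-1}W_{ij}$, and let
\[
\gamma=\max_{e,f\in E}\|W_eW_f-W_fW_e\|.
\]

\subsection{Synchronous and asynchronous update models}
Agent $i$ has a state $X_i(t)\in\R^d$. At time $t$, every agent $i$ in an active set $\mathcal A(t)$ performs the update
\begin{equation}\label{eq:update}
X_i(t+1)=\Gamma_iX_i(t)+\tau\sum_jW_{ij}X_j(\sigma_{ij}(t)),
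\end{equation}
and the other agents keep their states. Here $\sigma_{ij}(t)\in\{0,\dots,t\}$ is the sending time of the value that $i$ holds from $j$. In the \emph{synchronous} model $\mathcal A(t)=V$. In the \emph{asynchronous} model $\mathcal A(t)$ is one agent, chosen uniformly and independently at each time. The rules of \cite{RV} have $\sigma_{ij}(t)=t$.

\begin{definition}
A trajectory achieves \emph{global consensus} if all $X_i(t)$ converge to one vector, and \emph{zero consensus} if that vector is $0$. It achieves \emph{bipartite consensus} for a partition $V=V_1\cup V_2$ if the states converge to a vector $v$ on $V_1$ and to $-v$ on $V_2$. We allow $v=0$.
\end{definition}

\subsection{Communication delays}
Call a sequence of active sets \emph{fair} if every agent is active infinitely often. We measure time in rounds. Put $t_r=0$ for $r\le0$. For $r\ge0$, let $t_{r+1}$ be the first time by which every agent has been active in $[t_r,t_{r+1})$. In the synchronous model $t_r=r$. In the asynchronous model the lengths of the rounds are i.i.d.\ with finite mean, so growth that is exponential in $r$ is almost surely exponential in $t$.

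\begin{definition}
The delays are \emph{$B$-bounded} if $\sigma_{ij}(t)\ge t_{r-B}$ whenever $t\ge t_r$, and \emph{bounded} if this holds for some $B$. They are \emph{order-preserving} if every $\sigma_{ij}$ is nondecreasing.
\end{definition}

\begin{definition}\label{df:destab}
The network is \emph{destabilized by delays} if there are $B$, $\mu>1$ and a rule with the following properties. The rule chooses order-preserving $B$-bounded delays from the past active sets alone. For every fair sequence of active sets and Lebesgue-almost every $X(0)$,
\begin{equation}\label{eq:growth}
\sup_r\ \mu^{-r}\max_{t\le t_r}\|X(t)\|=\infty .
\end{equation}
\end{definition}

This definition covers both update models. When one agent moves at a time, its move is at most the sum of the largest disagreements before and after the move. So in the asynchronous model \eqref{eq:growth} also makes the disagreement unbounded, almost surely.

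\begin{remark}\label{rm:const}
Constant delays are harmless in the synchronous model when $W_{ij}=W_{ji}$ is positive definite on every edge. The coefficients in \eqref{eq:update} are then positive definite and sum to $I$, so
\[
\|X_i(t+1)\|^2\le X_i(t)^T\Gamma_iX_i(t)+\tau\sum_jy_{ij}^TW_{ij}y_{ij},
\]
where $y_{ij}$ is the value received from $j$. Hence $\sum_i\|X_i(t)\|^2$, plus the sum of $\tau y^TW_{ij}y$ over all messages $y$ in transit, does not increase. On such networks any growth is due to the variation of the delays.
\end{remark}

\begin{remark}
We use no theorem of \cite{RV}. On directed graphs, Theorem~1 of that paper needs more than a spanning tree, even without delays. Let agent $0$ receive nothing, and let $W_{10}=\left[\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right]$ and $W_{12}=\left[\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right]$. Obtain $W_{20}$ and $W_{21}$ from these by swapping the two coordinates. Then $(X_0,X_1,X_2)=(0,e_1,e_2)$ is an equilibrium for every step-size.
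\end{remark}

\section{Matrix products and interpolation}
\label{sec:matrix}
For $a,b\in\R^d$ and a matrix $S$, write $[a,b]_S=a+S(b-a)$. Define
\[
S\wedge S'=S'S,\qquad S\vee S'=S+S'(I-S).
\]
These operations describe repeated interpolation. If $c=[a,b]_S$, then
\begin{equation}\label{eq:interp}
[a,c]_{S'}=[a,b]_{S\wedge S'},\qquad [c,b]_{S'}=[a,b]_{S\vee S'}.
\end{equation}
A \emph{formula} is an expression built from variables by $\wedge$ and $\vee$. Its \emph{size} is the number of occurrences of variables. Its \emph{width} $w$ is $1$ for a variable, and is $\max\{w(F),1+w(F')\}$ for $F\wedge F'$ and for $F\vee F'$.

Commuting projections obey the absorption laws $(P\vee Q)\wedge P=P=(P\wedge Q)\vee P$. The failure of these laws is the source of all the growth in this paper.

\begin{lemma}\label{lm:absorb}
Let $P,Q$ be orthogonal projections and $\omega=\|PQ-QP\|$. Put $P_1=(P\vee Q)\wedge P$ and $P_2=(P\wedge Q)\vee P$. Then
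\begin{gather*}
\rho(I-P_1-P_2)=\sqrt{1+\omega^2},\\
\rho\big((I-2P_2)(I-2P_1)\big)\ge1+4\omega^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Let $Z=PQ(I-P)$. Expanding gives $P_1=P+Z$, $P_2=P+Z^T$ and $PQ-QP=Z-Z^T$. As $Z$ maps $\ker P$ into the range of $P$ and vanishes on that range, $\|Z\|=\|Z\pm Z^T\|=\omega$. The matrices $I-2P$ and $Z+Z^T$ anticommute. Hence $(I-P_1-P_2)^2=I+(Z+Z^T)^2$, which gives the first claim.

Since $P_2=P_1^T$, the second spectral radius equals $\|I-2P_1\|^2$. Take a unit vector $v\in\ker P$ with $\|Zv\|=\omega$. Then $(I-2P_1)v=v-2Zv$ has squared norm $1+4\omega^2$.
\end{proof}

Edge weights are not projections, but formulas can approximate their spectral projections. If $x_0<x_1$ are consecutive eigenvalues of a symmetric matrix, we call the spectral projection for $[x_1,\infty)$ an \emph{upper projection} with \emph{gap} $x_1-x_0$.

\begin{lemma}\label{lm:amplify}
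Let $S$ be symmetric with spectrum in $[\delta,1-\delta]$, where $0<\delta\le1/4$. Let $P$ be an upper projection of $S$ with gap $g$, and let $0<\eta\le1/2$. There is a formula $f$ in one variable with $\|f(S)-P\|\le\eta$, width at most $C\log(2/g)$ and size at most $(g\eta)^{-C}$. The constant $C$ depends only on $\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:amplify}.

\begin{remark}\label{rm:choice}
Suppose $\gamma>0$. Choose edges $e,f$ that attain $\gamma$, and put $S=\tau|W_e|$ and $S'=\tau|W_f|$. Each of these is a multiple of $I$ plus the sum of its upper projections, weighted by their gaps. Expanding the commutator gives upper projections $P$ of $S$ and $Q$ of $S'$, with gaps $g$ and $g'$, such that
\begin{equation}\label{eq:gaps}
g\,g'\,\omega\ge\tau^2\gamma/d^2 .
\end{equation}
All three factors on the left are at most $1$. In the expressions for $P_1$ and $P_2$, replace $P$ and $Q$ by their approximations from Lemma~\ref{lm:amplify}. This gives formulas $F_1,F_2$ in $S,S'$ whose values satisfy $\|F_k-P_k\|\le C\eta$.
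\end{remark}

We will locate eigenvalues with the following standard fact.

\begin{lemma}\label{lm:eig}
Let $M$ be a $k\times k$ matrix, $\lambda\in\mathbb C$, and $v\in\mathbb C^k$ a unit vector. Then $M$ has an eigenvalue within distance $\big(\|Mv-\lambda v\|\,\|M-\lambda I\|^{k-1}\big)^{1/k}$ of $\lambda$.
\end{lemma}
\begin{proof}
The number $|\det(M-\lambda I)|$ is the product of the distances from $\lambda$ to the eigenvalues. It is also the product of the singular values of $M-\lambda I$.
\end{proof}

\section{Global consensus under delays}
\label{sec:global}

\subsection{Scalar networks}
We first recall the classical contraction estimate \cite{BT}, in the form that we need.

\begin{lemma}\label{lm:scalar}
Let $d=1$, let the weights be positive and the delays $B$-bounded. Let $\alpha$ be the smallest of the numbers $\Gamma_i$ and $\tau W_{ij}$, $(i,j)\in E$. Let $J_r$ be the smallest interval containing all states at times in $[t_{r-B},t_r]$. Then $J_{r+1}\subseteq J_r$, and with $\kappa=n(B+1)$,
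\[
|J_{r+\kappa}|\le\big(1-\tfrac12\alpha^{t_{r+\kappa}-t_r}\big)|J_r| .
\]
\end{lemma}
\begin{proof}
Updates are convex combinations, so the intervals are nested. By an affine change of scale, assume that $J_r=[0,1]$ and $X_1(t_r)\ge1/2$. We claim that an agent $i$ at distance $l$ from agent $1$ has $X_i(t)\ge\frac12\alpha^{t-t_r}$ for all $t\ge t_{r+l(B+1)}$.

Such a bound persists once it holds, because an agent keeps a fraction $\alpha$ of its own state. This settles $l=0$. For $l\ge1$, agent $i$ is active in the round that ends at $t_{r+l(B+1)}$. It then uses a value sent no earlier than $t_{r+(l-1)(B+1)}$ by an agent at distance $l-1$. The claim follows by induction, and $l\le n-1$ gives the lemma.
\end{proof}

\subsection{Delay programs}
In this subsection the weights may have either sign. We cut time into consecutive \emph{blocks} $s=1,2,\dots$. The \emph{snapshot} $x^s\in\R^{nd}$ is the network state at the end of block $s$, and $x^0=X(0)$.

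During block $s$, each link $(i,j)$ \emph{reads} an earlier snapshot: it keeps delivering $x_j^{\phi_{ij}(s)}$ for some index $\phi_{ij}(s)<s$. The block lasts until every agent has been active $N$ times. It may then be prolonged by a \emph{kick} on one link $(k,l)$. This link switches to a snapshot $\phi'$ with $\phi_{kl}(s)\le\phi'<s$, and the block ends just after the next update of $k$. A block meets at most $N+2$ rounds.

Put $\bar x_i=\sum_jH_{ij}x_j^{\phi_{ij}(s)}$. Before any kick, \eqref{eq:update} reads $X_i(t+1)=\bar x_i+\Gamma_i(X_i(t)-\bar x_i)$. If $i$ is active $N_i\ge N$ times in the block, we obtain
\begin{multline}\label{eq:block}
x_i^s=\bar x_i+\Gamma_i^{N_i}(x_i^{s-1}-\bar x_i)\\
+\mathbf 1_{\{i=k\}}\,\tau W_{kl}\big(x_l^{\phi'}-x_l^{\phi_{kl}(s)}\big),
\end{multline}
where the last term is absent if there is no kick. The \emph{ideal} block is \eqref{eq:block} without the term containing $\Gamma_i^{N_i}$. That term is exponentially small in $N$, uniformly over the active sets.

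A \emph{program} is a choice of kicks and lags (the numbers $s-\phi_{ij}(s)$ and $s-\phi'$) that is periodic in $s$, and in which the indices read by each link never decrease. If all lags are at most $m$, one period acts linearly on the list of the last $m$ snapshots. Let $\mathbf M$ be its matrix for ideal blocks. The program is \emph{expanding} if $\rho(\mathbf M)>1$, that is, if the ideal recursion has an exponentially growing solution.

\begin{lemma}\label{lm:program}
A network with an expanding program is destabilized by delays. Also, suppose that in the synchronous model, for a given $N$, the actual period matrix of a program has spectral radius above $1$. Then some order-preserving $(m+1)(N+2)$-bounded delays give an unbounded trajectory.
\end{lemma}
\begin{proof}
We start the program after a preamble of $m+1$ blocks. In the preamble all links read $x^0$, except that one link $(i,j)$ may read $x^1$ from some block $s\ge2$ onwards. The resulting delays are order-preserving and $(m+1)(N+2)$-bounded.

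The switch on $(i,j)$ leaves the snapshots before $x^s$ unchanged. It changes $x^s$ only at agent $i$, by
\[
(I-\Gamma_i^{N_i})H_{ij}(I-\Gamma_j^{N_j})\big((Hx^0)_j-x^0_j\big),
\]
where $N_i$ refers to block $s$ and $N_j$ to block $1$. This vector ranges over $\R^d$ as $x^0$ varies. By downward induction on $s$, the lists $(x^2,\dots,x^{m+1})$ obtained from all preambles and all $x^0$ span $\R^{mnd}$. The same is true for ideal blocks. The second statement follows, since the lists with bounded orbits form a proper subspace.

For the first statement, write $z=z_++z_-$ according to the invariant subspaces of $\mathbf M$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms on these subspaces, and $\mu_+>\mu_->1$, with $|\mathbf Mz_+|\ge\mu_+|z_+|$ and $|\mathbf Mz_-|\le\mu_-|z_-|$. Fix a preamble and an $x^0$ whose ideal list has $z_+\ne0$. Rescale the second norm so that this list has $|z_-|<|z_+|$.

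For large $N$, and for every fair sequence of active sets, the actual list lies in the cone $|z_-|\le|z_+|$. Moreover, each actual period maps this cone into itself and multiplies $|z_+|$ by at least $\mu_-$. A period meets a bounded number of rounds, so \eqref{eq:growth} holds for $X(0)=x^0$ and some $\mu>1$. The initial states for which \eqref{eq:growth} fails form a proper subspace.
\end{proof}

We describe programs by means of \emph{frames}. A frame is a list of consecutive snapshots that ends with the latest one. A \emph{pass} is a sequence of blocks in which each link reads entries of the current frame in nondecreasing order. The snapshots that it produces form the next frame. From now on blocks are ideal unless we say otherwise.

If all links read the same entry $x$, the block produces $Hx$. A pass can therefore duplicate or delete entries, while multiplying every entry by $H$. A \emph{rotation} is a single block that reads the first entry, and changes the frame $(x^1,\dots,x^k)$ into $(x^2,\dots,x^k,Hx^1)$. Any periodic sequence of passes and rotations on frames of bounded length is a program. Its lags are at most twice the largest frame length.

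On a directed graph, $H$ or one of its principal submatrices may already be unstable or marginally stable. The next lemma, proved in Appendix~\ref{app:sub}, disposes of these cases.

\begin{lemma}\label{lm:sub}
If $\rho(H)>1$, or if $\rho(H_U)\ge1$ for a nonempty proper subset $U$ of $V$, then there is an expanding program without kicks.
\end{lemma}

\subsection{Positive definite weights}
Now let all weights be positive definite, so that $\sum_jH_{ij}=I$. A \emph{consensus state} is a network state whose $n$ components are equal. It is fixed by $H$, and we identify it with a vector in $\R^d$.

The key operation is an \emph{insertion} between adjacent entries $a,b$ of a frame. It uses an edge $(k,l)$, its matrix $S=\tau W_{kl}$, and $K$ passes. The first pass duplicates $a$, and we call the second copy $c$. Each later pass multiplies all entries other than $c$ by $H$. In the block that renews $c$, the links into $k$ read $a$, all other links read $c$, and $(k,l)$ kicks to $b$. Every link reads in order, and the new entry is
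\begin{equation}\label{eq:insert}
c_i'=(Hc)_i\ \ (i\ne k),\qquad c_k'=(Ha)_k+S(b_l-a_l).
\end{equation}
If $a$ and $b$ are consensus states, then $[a,b]_S$ is a fixed point of \eqref{eq:insert}. Each pass multiplies the deviation from it by $H$ with block row $k$ set to zero. So if $\rho(H_{V\setminus\{k\}})<1$, the operation inserts the consensus state $[a,b]_S$, with an error that is exponentially small in $K$.

By \eqref{eq:interp}, we can then insert $[a,b]_F$ for any formula $F$ in the matrices $\tau W_e$. For $F'\wedge F''$, insert $c=[a,b]_{F'}$, then insert $[a,c]_{F''}$, and delete $c$. For $F'\vee F''$, use $[c,b]_{F''}$ instead. The number of insertions and deletions is at most twice the size of $F$. The frame grows by at most the width of $F$.

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $G$ be strongly connected with positive definite weights, and let $\tau$ satisfy \eqref{eq:step}.
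\begin{enumerate}[(i)]
\item If the weights commute, then global consensus holds for all bounded delays and all initial states. This is true surely in the synchronous model and almost surely in the asynchronous model.
\item If two weights do not commute, then the network is destabilized by delays.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In a common orthonormal eigenbasis, \eqref{eq:update} splits into $d$ scalar systems. Apply Lemma~\ref{lm:scalar} to consecutive groups of $\kappa$ rounds. In the synchronous model each group has $\kappa$ steps. In the asynchronous model the rounds are independent, and each has length $n$ with probability $n!/n^n$. So almost surely, for every $B$, infinitely many groups have $n\kappa$ steps. In both models the nested intervals $J_r$ shrink to a point.

(ii) By Lemma~\ref{lm:program} it suffices to find an expanding program. By Lemma~\ref{lm:sub} we may assume that $\rho(H)\le1$ and $\rho(H_{V\setminus\{k\}})<1$ for all $k$. Take $F_1,F_2$ from Remark~\ref{rm:choice}. By Lemma~\ref{lm:absorb}, for small $\eta$ the matrix $I-F_1-F_2$ has an eigenvalue $\lambda$ with $|\lambda|>1$.

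One period of the program acts on a frame with two entries. It inserts $a'=[a,b]_{F_1}$, rotates, inserts $b'=[b,a]_{F_2}$, and deletes the old entries:
\begin{multline}\label{eq:cycle}
(a,b)\to(a,a',b)\to(a',b,a)\\ \to(a',b,b',a)\to(a',b').
\end{multline}
On consensus states, with exact insertions,
\[
b'-a'=(I-F_1-F_2)(b-a).
\]
Hence $\lambda$ is an eigenvalue of the map $(a,b)\mapsto(a',b')$. Let $v$ be a corresponding eigenvector, viewed as a complex frame of unit norm.

Let $M_K$ be the $2nd\times2nd$ matrix of one period when each insertion uses $K$ passes. The number of operations does not depend on $K$. Since $\rho(H)\le1$, the powers of $H$ grow at most polynomially. By \eqref{eq:insert}, each operation therefore has norm polynomial in $K$. Thus $\|M_K\|\le K^C$ and $\|M_Kv-\lambda v\|\le K^Ce^{-cK}$ for large $K$. By Lemma~\ref{lm:eig}, an eigenvalue of $M_K$ tends to $\lambda$. So the program is expanding for large $K$.
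\end{proof}

In the synchronous model the delays that we have constructed are eventually periodic. If a graph only has a spanning tree, its root component evolves by itself. The weights inside that component must therefore still commute.

\begin{example}\label{ex:path}
Take the undirected path on three agents with $\tau=1/5$ and $0<\epsilon\le1$. Let its two edges have weights $I+\epsilon P$ and $I+\epsilon Q$, where $P=\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$ and $Q=\frac12\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. By Remark~\ref{rm:const}, the synchronous states stay bounded under all constant delays. However,
\[
I-P_1-P_2=\begin{bmatrix}-1&-1/2\\-1/2&1\end{bmatrix}
\]
has eigenvalues $\pm\sqrt5/2$. So the cycle \eqref{eq:cycle} can stretch the states by a factor close to $\sqrt5/2$, however small $\epsilon$ is.
\end{example}

\section{Bipartite and zero consensus under delays}
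\label{sec:signed}
We now allow negative definite weights, which model competition. The network is \emph{structurally balanced} if there is a partition $V=V_1\cup V_2$ with positive weights inside the parts and negative weights between them \cite{Altafini,Pan}. One part may be empty.

\begin{theorem}\label{th:signed}
Let $G$ be strongly connected with definite weights, and let $\tau$ satisfy \eqref{eq:step}.
\begin{enumerate}[(i)]
\item Suppose that the weights commute. For all bounded delays and initial states, the network achieves bipartite consensus if it is structurally balanced, and zero consensus otherwise. This is true surely in the synchronous model and almost surely in the asynchronous model.
\item If two weights do not commute, then the network is destabilized by delays.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the lifting of \cite{Hendrickx}. Make two copies $(i,\pm)$ of each agent, active at the same times. Let $(i,\pm)$ receive from $(j,\pm\sgn W_{ij})$ with weight $|W_{ij}|$ and the original delay. The states $\pm X_i$ solve the lifted system. If $G$ is balanced, the lift consists of two copies of the graph. Otherwise $G$ has a closed walk with an odd number of negative edges, and the lift is strongly connected. The proof of Theorem~\ref{th:main}(i) gives consensus on each component of the lift. This is bipartite consensus in the first case. In the second case the common limit equals its own negative.

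(ii) We first reduce to negative weights. Replace each positive edge $(i,j)$ by two edges $(i,v)$ and $(v,j)$ through a new vertex $v$, both of weight $-W_{ij}$. The matrices $D_i$ do not change, and $H_{vj}=-I$.

Consider a program for the new network with no kicks on links into new vertices. Its ideal recursion has $x_v^s=-x_j^{\phi_{vj}(s)}$. Whenever $(i,v)$ reads snapshot $s$, let the original link $(i,j)$ read snapshot $\phi_{vj}(s)$. This gives a program for $G$, because a composition of nondecreasing maps is nondecreasing. It produces the same ideal snapshots at the original agents. Hence it is expanding if the first program is.

It remains to treat the new network, whose weights are all negative. By Lemma~\ref{lm:sub} we may again assume that $\rho(H)\le1$ and $\rho(H_{V\setminus\{k\}})<1$ for all $k$. Each pass is the negative of the same pass for the weights $|W_{ij}|$. So the insertions of Section~\ref{sec:global} are available up to an overall sign, with kicks only into original agents.

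Start from a frame $(a)$, where $a$ is a consensus state. One block that reads $a$ extends the frame to $(a,-a)$. Insert $[a,-a]_{F_1}=(I-2F_1)a$ and delete the two outer entries. Then repeat these steps with $F_2$. As $K\to\infty$ through even values, one period acts on consensus states as $\pm(I-2F_2)(I-2F_1)$. By Lemma~\ref{lm:absorb}, this matrix has spectral radius above $1$ for small $\eta$. We finish with Lemmas~\ref{lm:eig} and~\ref{lm:program}, exactly as for Theorem~\ref{th:main}.
\end{proof}

\section{Delay margin in synchronous model}
\label{sec:margin}
Weights that are estimated or rounded will rarely commute exactly, so it matters how large the destabilizing delays must be. In this section the model is synchronous and the weights are positive definite. The \emph{delay margin} $B^*$ is the supremum of those $B$ for which global consensus holds under all $B$-bounded delays and all initial states.

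Near scalar weights we will follow the states along a random walk that runs backwards in time. The next lemma controls their total variation. Its proof is in Appendix~\ref{app:mart}.

\begin{lemma}\label{lm:mart}
Let $\beta\ge1$, and let $(M_t)_{t\ge0}$ be a continuous martingale with values in $[0,1]$. Suppose that for all integers $t\ge0$ and $\nu\ge1$ there is a nonrandom set $Y$ of at most $n\nu$ points with the following property. Given the past up to time $t$, the martingale visits $Y\cup\{0,1\}$ during $[t,t+1]$ with probability at least $e^{-\beta/\nu}$. Then for every integer $T\ge3$,
\[
\sum_{t=0}^{T-1}\E\osc_{[t,t+1]}M\le\exp\big(C\sqrt\beta+C(\log\log T)^2\big),
\]
where $C$ depends only on $n$.
\end{lemma}

\begin{theorem}\label{th:margin}
Fix a strongly connected graph, commuting positive definite weights $W^0_{ij}$ on it, and a step-size satisfying \eqref{eq:step} for them. There are $c,C,\epsilon_0>0$, depending only on these data, such that the following holds. Let $W_{ij}$ be symmetric weights on the same graph with $\epsilon:=\max\|W_{ij}-W^0_{ij}\|\le\epsilon_0$ and $\gamma>0$.
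\begin{enumerate}[(a)]
\item We have $c\log(1/\gamma)\le B^*\le C\log^2(1/\gamma)$.
\item If every $W^0_{ij}$ has $d$ distinct eigenvalues, then $B^*\le C\log(1/\gamma)$.
\item If every $W^0_{ij}$ is a multiple of $I$, then $B^*\ge c\log^2(1/\epsilon)$.
\end{enumerate}
The upper bounds are witnessed by order-preserving delays. In particular, let $W_{ij}=w_{ij}I+\epsilon A_{ij}$ with fixed $w_{ij}>0$ and fixed symmetric $A_{ij}$ that do not all commute. Then $B^*=\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Since $\gamma\le C\epsilon$, we may assume that $\gamma$ is small. The last statement follows from (a) and (c), because there $\gamma$ is a fixed multiple of $\epsilon^2$. We put $X(t)=X(0)$ for $t<0$.

\emph{Upper bounds.} We quantify the cycle \eqref{eq:cycle}. Let $\varpi$ be the period of the graph. Let $\mathcal K$ be the space of network states that are constant on each of its $\varpi$ cyclic classes. For any positive definite weights, $H$ acts on $\mathcal K$ by permuting the classes.

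For $W^0$, the matrix $H$ is a direct sum of $d$ irreducible stochastic matrices of period $\varpi$. By the Perron--Frobenius theorem, its eigenvalues other than those on $\mathcal K$ lie in the open unit disc, and so do those of each $H_{V\setminus\{k\}}$. By continuity there is, for all $W$ near $W^0$, a projection $\Pi$ onto $\mathcal K$ that commutes with $H$ and satisfies $\|\Pi\|\le C$ and
\begin{equation}\label{eq:decay}
\|H^K(I-\Pi)\|+\|(H_{V\setminus\{k\}})^K\|\le Ce^{-cK}.
\end{equation}
If $a,b\in\mathcal K$, then $a_l=(Ha)_k$ and $b_l=(Hb)_k$. So \eqref{eq:insert} maps $[a,b]_S$, formed agent by agent, to $[Ha,Hb]_S$.

Take $K$ to be a multiple of $\varpi$. Pad each deletion and the rotation with passes that only apply $H$, so that every operation contains $K$ passes. Measure a frame by the largest norm of one agent's vector in one entry. The \emph{limit version} of an operation first applies $\Pi$ to each entry and then performs the exact insertion, deletion or rotation. By \eqref{eq:insert} and \eqref{eq:decay}, each operation is within $Ce^{-cK}$ of its limit version, whatever the frame length.

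This remains true for actual blocks if $N$ is a large enough constant multiple of $K$. Indeed, by \eqref{eq:block}, each pass has norm at most $C$ and differs from the ideal pass by at most $Ce^{-cN}$.

Any product of consecutive limit versions in \eqref{eq:cycle} has norm at most $C$. To see this, note that the cycle consists of six stretches, each of which inserts with only one of the matrices $S,S'$. In an eigenbasis of that matrix, every new coordinate is a convex combination of old ones. So after the first application of $\Pi$, any part of a stretch has norm at most $\sqrt d$. It follows that a cycle of $L$ operations is within $CLe^{-cK}$ of its limit version, provided that $Le^{-cK}\le1$.

By \eqref{eq:gaps}, each of $g,g',\omega$ is at least $c\gamma$. By Lemma~\ref{lm:absorb}, $I-P_1-P_2$ has an eigenvalue $\lambda$ with $|\lambda|\ge1+c\gamma^2$. Take $\eta=\gamma^{6nd}$. Lemma~\ref{lm:amplify} gives $L\le\gamma^{-C}$, so we can achieve $Le^{-cK}\le\eta$ with $K,N=O(\log(1/\gamma))$.

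The actual period matrix $M$ on frames with two entries now has norm at most $C$. It satisfies $\|Mv-\lambda v\|\le C\eta$ for a unit vector $v$. By Lemma~\ref{lm:eig} it has an eigenvalue within $C\gamma^3$ of $\lambda$, hence outside the closed unit disc. The frames have length $O(\log(2/\min\{g,g'\}))$, so Lemma~\ref{lm:program} gives
\[
B^*\le C\log\frac2{\min\{g,g'\}}\,\log\frac1\gamma .
\]
This proves the upper bound in (a). It also proves (b), where all gaps are bounded below.

\emph{Lower bound in (a).} The \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} concerns continuous semialgebraic functions $\varphi,\psi$ on a compact semialgebraic set. It states that if $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^c$. Apply it to $\gamma$ and to the distance from the set of commuting symmetric weights. We obtain commuting weights $W^1$ within $C\gamma^c$ of $W$.

Work in a common eigenbasis of $W^1$, with the maximum norm. Let $\Delta$ be the diameter of the states at times in $[t-B,t]$. By Lemma~\ref{lm:scalar}, the weights $W^1$ reduce $\Delta$ by a factor $1-\alpha^\kappa/2$ in $\kappa=n(B+1)$ steps, with $\alpha\ge c$. Both systems fix the consensus states. So during these steps the solution for $W$ moves by at most $C^\kappa\Delta$, and differs from the solution for $W^1$ by at most $C^\kappa\gamma^c\Delta$. If $B$ is at most a small constant times $\log(1/\gamma)$, this error is below $\alpha^\kappa\Delta/8$. Then $\Delta$ decreases geometrically and the states converge.

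\emph{Lower bound in (c).} Write $W^0_{ij}=w_{ij}I$, and fix $B\ge1$ and $B$-bounded delays. We use the maximum norm on $\R^d$. A \emph{site} is a pair $(i,t)$, and its value is $u(i,t)=X_i(t)-X_1(0)$. \emph{Layer} $k$ consists of the sites with $(k-1)(B+1)<t\le k(B+1)$. Let $\Delta_k$ be the diameter of the values in layer $k$.

By Lemma~\ref{lm:scalar} there is $T\le e^{CB}$ such that the solution for $W^0$, started from the same layer $0$, has diameter at most $\Delta_0/4$ in layer $T$. We consider only layers $0,\dots,T$, and let $R$ be the largest norm of a value in them.

Consider a random walk that moves from $(i,t+1)$ to $(j,\sigma_{ij}(t))$ with probability $\tau w_{ij}$, and otherwise to $(i,t)$. It stops in layer $0$, and it never skips a layer. Each of its possible steps has probability at least $\alpha$, the constant of Lemma~\ref{lm:scalar} for $W^0$. The expected value at the stopping site is the solution for $W^0$.

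The expected change of $u$ in the step from $(i,t+1)$ is
\[
\delta=-\tau\sum_j(W_{ij}-w_{ij}I)\big(X_j(\sigma_{ij}(t))-X_i(t)\big).
\]
Each difference in this sum is a difference of two possible changes of $u$. So $\|\delta\|$ is at most $C\epsilon$ times the expected norm of the change.

Let $\mathcal D$ be the maximum, over starting sites, of the expected sum of $\|\delta\|$ along the walk. Let $\mathcal V$ be the maximum, over starting sites and coordinates, of the expected total variation of that coordinate of $u$. We have shown that $\mathcal D\le C\epsilon\mathcal V$. We claim that
\begin{equation}\label{eq:V}
\mathcal V\le e^{C\sqrt B}(R+\mathcal D).
\end{equation}

Fix a coordinate, so that $u$ and $\delta$ are real, and put $R'=R+2\mathcal D$. Before each step, kill the walk with the probability $q$ given by
\[
(1-q)|\delta|=q\,(R'+u\sgn\delta),
\]
taking $q=0$ if $\delta=0$. A killed walk takes the final value $-R'\sgn\delta$. A walk that reaches layer $0$ takes a final value $\pm R'$, with probabilities that preserve the mean. The values now form a martingale in $[-R',R']$. Since $q\le|\delta|/(2\mathcal D)$, the walk is killed with probability at most $1/2$.

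Give each layer one unit of time, divided into $B+1$ slots for the steps from that layer. Generate each step from an independent Brownian motion run over its slot. Conditional expectations then interpolate the values by a continuous martingale.

Given $\nu$, mark at most $\nu$ times in each layer, so that every time in the layer is at most $B/\nu$ above a marked one. With probability at least $\alpha^{B/\nu}$, the walk stays with its current agent until it reaches a marked time or is killed. The marked sites of a layer carry at most $n\nu$ values. After rescaling, Lemma~\ref{lm:mart} therefore applies with $\beta=\max\{1,B\log(1/\alpha)\}$. It bounds the expected variation of the killed walk by $2R'(B+1)e^{C\sqrt B}$.

From the site of killing onwards, the original walk has expected variation at most $\mathcal V$. Hence
\[
\mathcal V\le2R'(B+1)e^{C\sqrt B}+\mathcal V/2 ,
\]
which proves \eqref{eq:V}.

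If $B$ is at most a small constant times $\log^2(1/\epsilon)$, then \eqref{eq:V} and $\mathcal D\le C\epsilon\mathcal V$ give $\mathcal D\le R/9$. The solutions for $W$ and $W^0$ differ by at most $\mathcal D$ at every site. Thus $R\le\Delta_0+\mathcal D$, and so $\mathcal D\le\Delta_0/8$. We conclude that $\Delta_T\le\Delta_0/2$ and $R\le2\Delta_0$. Repeating the argument from layers $T,2T,\dots$ proves global consensus.
\end{proof}

\begin{example}
The network of Example~\ref{ex:path} has $\gamma=\epsilon^2/2$. Its delay margin is $\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$, whether or not messages may be reordered. At $\epsilon=0$ the margin is infinite.
\end{example}

\section{Conclusion}
\label{sec:conclusion}
On a strongly connected network with definite weights and positive definite self-weights, consensus survives all bounded delays exactly when the weights commute. This applies to global, bipartite and zero consensus, and to both update models. For synchronous updates near commuting positive definite weights, the delay margin is polylogarithmic in the commutator. We found its exact order near weights with simple spectra, and along fixed noncommuting perturbations of scalar weights.

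Our destabilizing delays are worst-case delays, and in the asynchronous model they follow the history of activations. It remains open whether delays independent of that history can cause almost sure divergence on every noncommuting network. Other open questions are the exact condition outside the root component of a graph that only has a spanning tree, and the dependence of the margin on the size of the network.

\appendices
\section{Proof of Lemma~\ref{lm:amplify}}
\label{app:amplify}
\begin{proof}
A formula in one variable is an increasing polynomial from $[0,1]$ to itself. Let $x_0<x_1$ be the eigenvalues on the two sides of the gap. It suffices to achieve $f(x_0)\le\eta$ and $f(x_1)\ge1-\eta$.

We first widen the gap. Let $\ell$ be the distance between $x_0$ and $x_1$ in the coordinate $\log\frac x{1-x}$. Initially $\ell\ge4g$. While $\ell\le1$, apply to both points the map $x\wedge x=x^2$ if $x_0\ge1/2$, and the map $x\vee x=2x-x^2$ otherwise. This keeps $x_0$ in $[\delta,1-\delta]$, and $\ell\le1$ implies $x_1\le1-\delta/e$. In the logarithmic coordinate the two maps have derivatives $2/(1+x)$ and $2/(2-x)$. Both are at least $1+c$ on $[x_0,x_1]$. So after $k\le C\log(2/g)$ steps we have $\ell>1$, and therefore $x_1/x_0\ge1+c$. The formula so far has width $k+1$ and size $2^k$.

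Now compose with $1-(1-x^p)^q$. Choose $p\le C\log(1/\eta)$ with $(x_1/x_0)^p\ge2\eta^{-2}$, and put $q=\lceil x_1^{-p}/\eta\rceil$. The value at $x_0$ is at most $qx_0^p\le\eta$. The value at $x_1$ is at least $1-e^{-1/\eta}\ge1-\eta$. If the repeated $\wedge$ and $\vee$ are bracketed from the left, the width grows by at most $2$. The size is multiplied by $pq\le2p\,\delta^{-p}/\eta\le\eta^{-C}$.
\end{proof}

\section{Proof of Lemma~\ref{lm:sub}}
\label{app:sub}
\begin{proof}
If $\rho(H)>1$, use the program $x^s=Hx^{s-1}$. Otherwise choose $U$ minimal with $\rho(H_U)\ge1$. We use frames $(0,x,y,0)$, with $x$ supported on $U$. The first and last entries are renewed by reading the first and last entries, respectively, so they remain zero. In the block that renews $x$, the links inside $U$ read $x$ and the other links read the first entry. This maps $x$ to $H_Ux$. If $\rho(H_U)>1$, we omit $y$ and are done.

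Suppose that $\rho(H_U)=1$. By strong connectivity there is an edge $(k,l)$ with $k\in U$ and $l\notin U$. There is also a simple path $k=v_0,v_1,\dots,v_q=l$ with $(v_{p+1},v_p)\in E$. In the block that renews $y$, the first link of the path reads $x$, its other links read $y$, and all remaining links read the last entry. In the block that renews $x$, let $(k,l)$ read $y$ in place of the first entry. Every link still reads in order.

Finally, let $(k,l)$ do all of its reading from a frame that is a fixed number of passes older. This is again a program. With $t$ counting passes, it gives
\begin{equation}\label{eq:loop}
x(t+1)=H_Ux(t)+e_k\otimes Ax_k(t-\ell).
\end{equation}
Here $A=H_{kl}H_{v_qv_{q-1}}\cdots H_{v_1v_0}$ is invertible, and $\ell\ge q$ is an integer of our choice.

Let $R(\zeta)$ be the $(k,k)$ block of $(\zeta I-H_U)^{-1}$. By Jacobi's identity,
\[
\det R(\zeta)=\frac{\det(\zeta I-H_{U\setminus\{k\}})}{\det(\zeta I-H_U)} .
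\]
By the minimality of $U$, this function has a pole on the unit circle. So there is a root of unity $\zeta_0$, not an eigenvalue of $H_U$, with $|\det(R(\zeta_0)A)|>1$. The function $\det(e^wI-R(\zeta_0)A)$ therefore has a zero with $\operatorname{Re}w>0$.

Let $\ell\to\infty$ through multiples of the order of $\zeta_0$. By Hurwitz's theorem, $\det(e^wI-R(\zeta_0e^{w/\ell})A)$ eventually has such a zero too. Then $\zeta=\zeta_0e^{w/\ell}$ satisfies $|\zeta|>1$ and $R(\zeta)Av=\zeta^\ell v$ for some $v\ne0$. The sequence
\[
x(t)=\zeta^t(\zeta I-H_U)^{-1}(e_k\otimes Av)
\]
solves \eqref{eq:loop}, and its real or imaginary part grows exponentially.
\end{proof}

\section{Proof of Lemma~\ref{lm:mart}}
\label{app:mart}
\begin{proof}
Let $0<s\le1$ and $p=1+s$. In this proof $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\emph{Step 1: optimal grids interlace.} A $k$-grid is a tuple $0\le y_1\le\dots\le y_k\le1$, completed by $y_0=0$ and $y_{k+1}=1$. On each nondegenerate cell $[y_i,y_{i+1}]$ put
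\[
h_y(x)=\frac{(x-y_i)(y_{i+1}-x)}{y_{i+1}-y_i}.
\]
This function is $1$-Lipschitz and is at most the distance from $x$ to the completed grid. For a random variable $\xi$ in $[0,1]$, let $q_k(\xi)$ be the minimum of $\E h_y(\xi)^p$ over $k$-grids. It is attained, by compactness.

Write $h_y(x)^p=\sum_i\varphi(x-y_i,y_{i+1}-x)$, where $\varphi(a,b)=(ab/(a+b))^p$ for $a,b>0$ and $\varphi=0$ otherwise. The function $\varphi$ is continuous, and its mixed derivative is nonnegative in the open quadrant. Its increment over every rectangle is therefore nonnegative. Summing over $i$ gives, for two grids of equal length,
\begin{equation}\label{eq:submod}
h_{\min(y,w)}^p+h_{\max(y,w)}^p\le h_y^p+h_w^p ,
\end{equation}
where $\min$ and $\max$ are taken componentwise.

Let $y$ be an optimal $(k+1)$-grid and $w$ an optimal $k$-grid. Append the point $1$ to $w$. By \eqref{eq:submod}, $(\max(y_i,w_i))_{i\le k}$ is again an optimal $k$-grid, so we may assume that $w_i\ge y_i$. Prepending $0$ to $w$ shows in the same way that we may then replace $w_i$ by $\min(w_i,y_{i+1})$. Now $y_i\le w_i\le y_{i+1}$, so every cell of $y$ contains a point of the completed grid $w$.

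Fix $m\ge1$. Working down from $k=m$, we obtain optimal grids for $k=0,\dots,m$, with functions $h_0,\dots,h_m$. On a cell of the $k$-grid of length $L$ they satisfy $h_{k-1}\le L$. This also holds for $k=0$ if we put $h_{-1}=1$.

\emph{Step 2: a potential.} On such a cell, $h=h_k$ satisfies $(h')^2=1-4h/L$ and $h''=-2/L$. As $h\le L$ and $p\le2$,
\begin{align*}
(h_k^p)''&=ps\,h_k^{p-2}-p(4s+2)h_k^{p-1}/L\\
&\ge ps\,h_k^{p-2}-6p\,h_{k-1}^{p-2}.
\end{align*}
Put $z=s/6$ and $\Psi(x)=3px^2+\sum_{k=0}^mz^kh_k(x)^p$. Since $p>1$, the derivative $\Psi'$ is absolutely continuous. The bounds above telescope to $\Psi''\ge sz^mh_m^{p-2}$ almost everywhere. Define
\[
\Phi(\xi)=3p\,\E\xi^2+\sum_{k=0}^mz^kq_k(\xi)\in[0,7].
\]

Let $(\xi_b)$ be a martingale in $[0,1]$, with increments $\Delta_b=\xi_b-\xi_{b-1}$. Build $\Psi$ from the optimal grids of $\xi_b$. Then $\Phi(\xi_b)=\E\Psi(\xi_b)$ and $\Phi(\xi_{b-1})\le\E\Psi(\xi_{b-1})$. Expand $\Psi$ about $\xi_{b-1}$. The linear term has mean zero, and $h_m$ is $1$-Lipschitz, so
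\[
\Phi(\xi_b)-\Phi(\xi_{b-1})\ge\tfrac12sz^m\,
\E\frac{\Delta_b^2}{(|\Delta_b|+h_m(\xi_b))^{2-p}} ,
\]
where the fraction is $0$ when $\Delta_b=0$. For $h\ge0$ we have
\[
|\Delta|^p\le\tfrac1{18}h^p+19\,\Delta^2(|\Delta|+h)^{p-2},
\]
as one sees by comparing $|\Delta|$ with $h/18$. Summing over $b$ in any finite range gives
\begin{equation}\label{eq:energy}
\sum_b\E|\Delta_b|^p\le\frac1{18}\sum_bq_m(\xi_b)+45\Big(\frac6s\Big)^{m+1}.
\end{equation}

\emph{Step 3: one time scale.} Let $T$ and $\nu$ be positive integers with $sT\ge e^{2\beta/\nu}$. Take $m=n\nu$ and $\xi_b=M_{bT}$, and let $I_b=[(b-1)T,bT]$. By \cite[Cor.~3]{RX}, for $1<p\le2$, martingale differences $d_t$ satisfy
\[
(p-1)\sum_t\|d_t\|_p^2\le\Big\|\sum_td_t\Big\|_p^2 .
\]
Hence some unit interval $[t,t+1]\subseteq I_b$ with $t$ an integer has $\|M_{t+1}-M_t\|_p\le e^{-\beta/\nu}\|\Delta_b\|_p$.

Let $Y$ be the set given by the hypothesis for $t$ and $\nu$, together with $0$ and $1$. Optional stopping at the first visit to $Y$ after time $t$ gives
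\[
e^{-\beta/\nu}\,\E\dist(M_t,Y)^p\le\E|M_{t+1}-M_t|^p .
\]
So $\|\dist(M_t,Y)\|_p\le\|\Delta_b\|_p$. Also $\|\xi_b-M_t\|_p\le2\|\Delta_b\|_p$. Using $Y$ as a grid, we get $q_m(\xi_b)\le3^p\E|\Delta_b|^p\le9\,\E|\Delta_b|^p$.

Now \eqref{eq:energy} gives $\sum_{b=1}^T\E|\Delta_b|^p\le90(6/s)^{m+1}$. Doob's inequality gives $\E\osc_{I_b}M\le(4/s)\|\Delta_b\|_p$. By H\"older's inequality,
\begin{equation}\label{eq:scale}
\sum_{b=1}^T\E\osc_{I_b}M\le60\,T^s(6/s)^{n\nu+2}.
\end{equation}

\emph{Step 4: passing between scales.} Let $\Lambda(T)$ be the supremum of the sum in the lemma over all martingales that satisfy its hypothesis. It is nondecreasing, and $\Lambda(T)\le T$. The hypothesis is preserved by conditioning on the past at an integer time. It is also preserved if we stop $M$ at the ends of a subinterval of $[0,1]$ and rescale that subinterval to $[0,1]$.

Let $\varsigma_k$ be the first time in $I_b$ at which $M$ is at distance $2^{-k}$ from $\xi_{b-1}$, or the end of $I_b$ if there is no such time. The interval $[\varsigma_{k+1},\varsigma_k]$ is nontrivial only on an event that is known at time $\varsigma_{k+1}$ and that implies $\osc_{I_b}M\ge2^{-k-1}$. During this interval $M$ stays in a range of length at most $2^{1-k}$.

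Bound the oscillation up to the next integer time by $2^{1-k}$, and apply the definition of $\Lambda$ from then on. Given the event above, $[\varsigma_{k+1},\varsigma_k]$ contributes at most $2^{1-k}(1+\Lambda(T))$ to the expected sum of oscillations over unit intervals. The part of $I_b$ before $\varsigma_k$ contributes at most $2^{1-k}T$, which tends to $0$ with $k$. Summing over $k\ge0$ gives
\[
\sum_{t=(b-1)T}^{bT-1}\E\osc_{[t,t+1]}M\le8(1+\Lambda(T))\,\E\osc_{I_b}M .
\]
Together with \eqref{eq:scale}, this yields
\begin{equation}\label{eq:rec}
1+\Lambda(T^2)\le481\,T^s(6/s)^{n\nu+2}(1+\Lambda(T)).
\end{equation}

\emph{Step 5: iteration.} Put $T_0=\lceil e^{4\sqrt\beta}\rceil$ and
\[
T_j=T_0^{2^j},\qquad s_j=4^{-j},\qquad\nu_j=\lceil2^{-j}\sqrt\beta\rceil .
\]
Then $\log(s_jT_j)\ge2^{j+1}\sqrt\beta\ge2\beta/\nu_j$, so \eqref{eq:rec} applies for every $j$. It shows that $\log(1+\Lambda(T_{j+1}))-\log(1+\Lambda(T_j))$ is at most
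\[
2^{-j}\log T_0+C(j+1)(2^{-j}\sqrt\beta+1).
\]
Summing over $j<J$, and using $\Lambda(T_0)\le T_0$, gives $\log\Lambda(T_J)\le C\sqrt\beta+CJ^2$. The least $J$ with $T_J\ge T$ is at most $C+C\log\log T$, which proves the lemma.
\end{proof}

\end{document}
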